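# Minimax Parallelism Testing under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing, Liu, Ma and Zhong (2020) showed that two curves of Sobolev smoothness $m$, observed at the same $n$ evenly spread locations, can be tested for parallelism at the minimax rate $n^{-2m/(4m+1)}$. We determine the minimax distinguishable rate for every finite design. The two groups may be observed at different locations, in any dimension and with unequal known variances, and their common trend may be rougher than their difference. The result covers the classes $W^m_q$ with $2\le q\le\infty$, separation in $L^p$ with $1\le p\le2$, and all significance levels $\alpha\le1/10$. The upper and lower bounds are non-asymptotic, and their ratio depends only on the dimension and the indices of the classes. The design enters through one local quantity: how badly a smooth function fits the group labels. A Wald type test on a dyadic partition attains the bound. We derive explicit rates, with phase transitions, for many subjects, for a vanishing design density, and for groups observed on alternating blocks.

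**Keywords:** distinguishable rate, irregular design, minimax optimality, nonparametric nuisance, parallelism test, Wald test

## 1. Introduction

Many comparative studies ask whether a treatment changes the shape of a response curve or only shifts its level. The curve may be an expression profile over time, a methylation profile along the genome, or an imaging signal. How small a change of shape can be detected depends on where each group was measured, and the investigator often does not control this.

Nonparametric comparisons of curves were developed by Munk and Dette (1998) and Degras et al. (2012), among others. Xing et al. (2020) gave a minimax theory for parallelism in a smoothing spline ANOVA model. Their Theorems 6 and 8 and Corollaries 9 and 10 show that the minimax $L^2$ distinguishable rate is $n^{-2m/(4m+1)}$. This is also the rate of signal detection (Ingster, 1993). For related hypotheses under a uniform random design, exact constants are known (Ingster and Sapatinas, 2009; Comminges and Dalalyan, 2013).

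The theorem of Xing et al. (2020) requires all subjects to share one uniform or quasi-uniform set of locations. It also keeps the level and the number of subjects fixed. Shared locations matter because subtracting the group means then removes the common trend exactly. Without them, the trend can imitate a nonparallel effect, to an extent that varies over the domain.

We study the model

$$Y_i=g(x_i)+z_i\tau(x_i)+\sigma_i\xi_i,\qquad i\in\mathcal I. \tag{1}$$

Here $\mathcal I$ is finite, $x_i\in\Omega=[0,1]^d$ is a location, $z_i\in\{-1,1\}$ is a group label, $\sigma_i>0$ is known, and the $\xi_i$ are independent standard normal. We make no assumption on the design $(x_i,z_i,\sigma_i)_{i\in\mathcal I}$, and locations may repeat. The ANOVA interaction is $f_{11}(x,z)=z\{\tau(x)-\bar\tau\}$, where $\bar\tau=\int_\Omega\tau$. We test

$$H_0:\ \tau\text{ is constant}\qquad\text{against}\qquad H_1(\rho):\ \|\tau-\bar\tau\|_{L^p}\ge\rho. \tag{2}$$

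Two situations motivate this generality.

**Example 1.** *Uneven coverage.* Methylation sites are dense in some parts of a genomic region and scarce in others. The groups share their locations, but the design density is not bounded below.

**Example 2.** *Alternating acquisition.* One instrument records the two groups in turn, for a fixed period each. The pooled design is uniform, but the groups are never observed at the same time.

Our main result (Theorems 5 and 7) is a formula for the minimax rate $\rho^*$ of (2) that holds, up to constants, for every design. For the unit Sobolev ball and $L^2$ separation it reads

$$(\rho^*)^2\asymp 1\wedge\inf_h\Big\{h^{2m}+h^d\Big(u\sum_Q N(Q)^{-2}\Big)^{1/2}+h^d\,u\max_Q N(Q)^{-1}\Big\},\qquad u=\log(1/\alpha).$$

Here $Q$ runs over the dyadic cubes of side $h$, and $N(Q)$ is the residual sum of squares of a constrained smooth fit to the labels in $Q$. For Hölder classes or $p<2$, the general formula lets $h$ vary over the domain. The rate of Xing et al. (2020) is a special case (Corollary 9). Examples 1 and 2 can produce different exponents (Corollaries 10 and 11).

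Earlier work covers parts of this problem. Detection under uneven noise, with no nuisance function, was studied by Ermakov (2006) in white noise, and by Laurent et al. (2012) and Chhor et al. (2024) in sequence models. Our leading stochastic term has the form found there. Chhor and Carpentier (2021) used recursive partitions to find local minimax rates for testing a given Hölder density. For estimation, Antoniadis et al. (2014) treated vanishing design densities. Gao and Han (2020), Kennedy et al. (2024) and Liu and Neykov (2026) studied estimation of a smooth contrast with a rough baseline, on shifted grids or classes of random designs. We know of no earlier explicit rate for (2) that is valid design by design.

Several of our tools are borrowed. The random sign prior is that of Ingster (1993) and Baraud (2002). The local estimators come from the duality argument of Donoho (1994), which Armstrong and Kolesár (2021) applied to average treatment effects given the design. Adaptive dyadic splitting goes back to Birman and Solomyak (1967). The new ingredients are the quantity $N(Q)$, its two properties in Lemmas 1 and 2, and the stopping rule that makes the bounds meet.

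Section 2 introduces the function classes and $N(Q)$. Section 3 gives the lower bound, and Section 4 gives the test and the matching upper bound. Section 5 evaluates the rate for three families of designs, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Background

Throughout, $1\le p\le2\le q\le\infty$, and $m\ge r>d/q$ are real numbers. The letter $K$ denotes constants that depend only on $(d,m,r,q)$ and may change from line to line.

### 2.1. Sobolev Spaces on Dyadic Cubes

Dyadic cubes are half open, except at the upper faces of $\Omega$, so that those of a given side partition $\Omega$. A cube $Q$ has side $h_Q$ and volume $|Q|$. A *partition* always means a finite partition of $\Omega$ into dyadic cubes.

For $s\in\{r,m\}$, let $|\psi|_{s,Q}$ be the $W^s_q(Q)$ seminorm. For integer and non-integer $s$ respectively, $|\psi|_{s,Q}^q$ equals

$$\sum_{|\nu|=s}\int_Q|D^\nu\psi|^q\qquad\text{and}\qquad\sum_{|\nu|=\lfloor s\rfloor}\iint_{Q\times Q}\frac{|D^\nu\psi(x)-D^\nu\psi(x')|^q}{|x-x'|^{d+(s-\lfloor s\rfloor)q}}\,dx\,dx'.$$

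For $q=\infty$ the usual modification gives the Hölder seminorm. We use the scale invariant quantities

$$[\psi]_{s,Q}=h_Q^{s-d/q}|\psi|_{s,Q},\qquad\|\psi\|_{s,Q}=\max\{\sup\nolimits_Q|\psi|,\ [\psi]_{s,Q}\}.$$

For $R>0$ and $\theta\ge1$, the parameter space under both hypotheses is

$$\mathcal F=\{(g,\tau):\ \|\tau\|_{m,\Omega}\le R,\ \|g\|_{r,\Omega}\le\theta R\}.$$

We need the following standard facts (Adams and Fournier, 2003; Runst and Sickel, 1996; Dupont and Scott, 1980).

- **(F1)** The norm $\|\cdot\|_{s,\Omega}$ is equivalent to the usual norm of $W^s_q(\Omega)$. This space embeds in $C^\delta(\Omega)$ for $\delta=\frac12\min(1,r-d/q)$.
- **(F2)** $\|\psi\|_{r,Q}\le K\|\psi\|_{m,Q}$ and $\|\psi_1\psi_2\|_{r,Q}\le K\|\psi_1\|_{r,Q}\|\psi_2\|_{r,Q}$.
- **(F3)** For each $\psi$, some polynomial $P$ of degree less than $m$ satisfies $\sup_Q|\psi-P|\le K[\psi]_{m,Q}$.

The definition of the seminorm gives, for disjoint subcubes $I$ of $Q$,

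$$\big\|(|\psi|_{s,I})_I\big\|_{\ell^q}\le|\psi|_{s,Q}. \tag{3}$$

If $I\subset J$, $h_I=h_J/M$ and $x_0\in I$, then (F1) and scaling give

$$\|\psi-\psi(x_0)\|_{r,I}\le KM^{-\delta}\|\psi\|_{r,J}. \tag{4}$$

### 2.2. Overlap of the Two Groups

Call $\varphi$ *admissible on $Q$* if $\|\varphi\|_{r,Q}\le2\theta h_Q^{r-m}$. The *overlap* of the groups in $Q$ is

$$N(Q)=\min_{\varphi\text{ admissible on }Q}\ \sum_{x_i\in Q}\sigma_i^{-2}\{z_i-\varphi(x_i)\}^2. \tag{5}$$

The minimum exists because the admissible set is compact in the supremum norm. If $Q$ contains at most one of the groups, then $N(Q)=0$.

The reason for this definition is that the trend $g=-\varphi\tau$ reduces the mean of $Y_i$ to $\tau(x_i)\{z_i-\varphi(x_i)\}$. Thus $N(Q)$ measures the information about $\tau$ in $Q$ that the trend cannot remove.

For $k\in\{2,4,q\}$, define $p_k\in[1,\infty]$ by $1/p_k=1/p-1/k$. To each cube we attach a bias and a noise level,

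$$b_Q=R\,h_Q^m|Q|^{1/p-1/q},\qquad v_Q=|Q|^{1/p}N(Q)^{-1/2}\in(0,\infty].$$

The overlap is not additive. Still, merging cubes cannot increase the total noise by much.

**Lemma 1** *If the partition $\mathcal P$ refines $\mathcal P'$, then $\|v\|_{\ell^{p_k}(\mathcal P')}\le2\|v\|_{\ell^{p_k}(\mathcal P)}$ for $k=2,4$.*

The next lemma shows that the trends used in (5) are essentially the only way to hide $\tau$. For a cube $J$, write

$$f_i=g(x_i)+z_i\tau(x_i),\qquad\mu_J=(f_i/\sigma_i)_{x_i\in J},\qquad e_J=|\tau|_{m,J}+\theta^{-1}|g|_{r,J}.$$

**Lemma 2** *There is a power of two $M=M(d,m,r,q)$ with the following property. Let $n_J$ be the smallest overlap among the $M^d$ dyadic subcubes of $J$ of side $h_J/M$. If $n_J>0$, then for all $g\in W^r_q(J)$ and $\tau\in W^m_q(J)$,*

$$\sup_J|\tau|\le4\big\{h_J^{m-d/q}e_J+n_J^{-1/2}\|\mu_J\|_{\ell^2}\big\}. \tag{6}$$

## 3. Minimax Lower Bound for an Arbitrary Design

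Let $0<\alpha\le1/10$, $\alpha\le\beta\le1/2$ and $u=\log(1/\alpha)$. The *minimax distinguishable rate* $\rho^*$ is the infimum of those $\rho$ for which some test of (2) has type I error at most $\alpha$ and type II error at most $\beta$, uniformly over $\mathcal F$. The alternative is empty when $\rho>R$, so $\rho^*\le R$.

We will show that $\rho^*$ has the order of

$$\Psi=R\wedge\inf_{\mathcal P}\Psi(\mathcal P),\qquad\Psi(\mathcal P)=\|b\|_{\ell^{p_q}(\mathcal P)}+u^{1/4}\|v\|_{\ell^{p_4}(\mathcal P)}+u^{1/2}\|v\|_{\ell^{p_2}(\mathcal P)}. \tag{7}$$

We first place perturbations with random signs on disjoint cubes, each partly hidden by the trend.

**Lemma 3** *There is a constant $K_0=K_0(d,m,r,q)$ with the following property. Let $k\in\{2,4\}$, and let $c_Q\ge0$ be indexed by finitely many disjoint dyadic cubes. If $\|c/b\|_{\ell^q}\le1$ and $\|c/v\|_{\ell^k}\le u^{1/k}$, then $\|c\|_{\ell^p}\le K_0\rho^*$.*

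A stopping rule connects this bound with (7). For $t>0$ and $k\in\{2,4\}$, put

$$\gamma^b_Q=\min(1,b_Q/t)^{p_q},\qquad\gamma^v_Q=\min(1,u^{1/k}v_Q/t)^{p_k},$$

with the convention $x^\infty=\mathbf 1\{x=1\}$. Call $Q$ *informative* if $\gamma^v_Q<\gamma^b_Q$. Starting from $\Omega$, split a cube whenever all its $2^d$ children are informative.

A cube without design points is never informative, and every sufficiently small cube has such a child. The rule therefore stops, at a partition $\mathcal P_{t,k}$. Let $\mathcal P_t$ be the partition formed by the maximal cubes of $\mathcal P_{t,2}\cup\mathcal P_{t,4}$.

**Lemma 4** *If $K_0\rho^*<t\le R$, then $\Psi(\mathcal P_t)\le(2^{m+d+1}+4)\,t$.*

**Theorem 5 (Lower bound)** *For every design, $\rho^*\ge\Psi/K$.*

## 4. A Wald Type Test on a Dyadic Partition

As in Xing et al. (2020), our statistic is the squared norm of a linear estimate of the interaction. Here both the resolution of the estimate and the norm are adapted to the overlap.

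### 4.1. The Test Statistic

Write $\|\psi\|_{(J)}^2=|J|^{-1}\int_J\psi^2$. Lemma 2 yields local estimators by duality.

**Lemma 6** *If $n_J>0$, there is a linear map $L_J$ into the polynomials of degree less than $m$ such that, for all $y$ and all $(g,\tau)$,*

$$\|L_Jy\|_{(J)}\le Kn_J^{-1/2}\|y\|_{\ell^2},\qquad\|\tau-L_J\mu_J\|_{(J)}\le Kh_J^{m-d/q}e_J.$$

Let $\mathcal P$ be a partition with $\Psi(\mathcal P)<RM^{-m-d}$. Since $b_Q\ge Rh_Q^{m+d}$, all its cubes have side less than $1/M$. Replace each $Q\in\mathcal P$ by its dyadic ancestor of side $Mh_Q$, and let $\mathcal J$ be the partition formed by the maximal ones. Put $\tilde v_J=|J|^{1/p}n_J^{-1/2}$ for $J\in\mathcal J$. These numbers are finite by (12) below. Define

$$\hat\tau=L_J\big((Y_i/\sigma_i)_{x_i\in J}\big)\quad\text{on each }J\in\mathcal J.$$

If $p=2$, set $W_J=1$. If $p<2$, set $W_J=\pi_J^{1/2-1/p}$, where $\pi$ is the average of the three probability vectors on $\mathcal J$ proportional to $b_J^{p_q}$, $\tilde v_J^{p_4}$ and $\tilde v_J^{p_2}$. The statistic is

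$$T=\min_{c\in\mathbb R}\|\hat\tau-c\|_*^2,\qquad\|\psi\|_*^2=\sum_{J\in\mathcal J}W_J^2|J|^{2/p}\|\psi\|_{(J)}^2. \tag{8}$$

Let $T_0$ be its mean when $g=\tau=0$. This number is known.

### 4.2. Upper Bound of the Distinguishable Rate

**Theorem 7 (Upper bound and minimax rate)** *There is a constant $K_1=K_1(d,m,r,q)$ such that the following holds with $B=K_1\Psi(\mathcal P)$. The test that rejects when $T-T_0>8B^2$ has type I error at most $\alpha$, and type II error at most $\alpha$ against $H_1(12B)$, uniformly over $\mathcal F$.*

*Consequently, for every design and all $R>0$, $\theta\ge1$, $p\in[1,2]$, $\alpha\in(0,1/10]$ and $\beta\in[\alpha,1/2]$,*

$$\Psi/K\le\rho^*\le K\Psi,\qquad K=K(d,m,r,q).$$

In the Hilbert case one resolution suffices.

**Corollary 8** *If $p=q=2$, then, with constants depending only on $(d,m,r)$,*

$$(\rho^*)^2\asymp R^2\wedge\inf_{h=1,\frac12,\frac14,\dots}\Big\{R^2h^{2m}+h^d\Big(u\sum_{h_Q=h}N(Q)^{-2}\Big)^{1/2}+h^d\,u\max_{h_Q=h}N(Q)^{-1}\Big\}. \tag{9}$$

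The functions used in the lower bound vanish near the boundary of $\Omega$. Multiplying $R$ by a constant changes $\Psi$ by a bounded factor. Hence these results also hold for periodic classes and for equivalent norms. In particular, they hold for the tensor product ball of Xing et al. (2020), where $d=1$, $p=q=2$, $r=m$ and $\theta=1$.

### 4.3. The Choice of the Partition

There is no need to search over all partitions. Run the rule of Section 3 for $t=R,R/2,R/4,\dots$. Only finitely many distinct partitions arise, and we keep the one with the smallest $\Psi(\mathcal P_t)$. By Lemma 4, either $\rho^*\asymp R$, or this partition gives a rate optimal test. The choice does not use the responses, so it does not affect the level.

## 5. Rates for Particular Designs

In this section $d=1$ and $R=\sigma_i=1$. We begin with the designs of Xing et al. (2020).

**Corollary 9 (Uniform and quasi-uniform designs)** *Let $p=q=2$. Suppose that the groups have $s_+$ and $s_-$ subjects, all observed at the locations $i/n$, $1\le i\le n$. Put $s_*=\min(s_+,s_-)\ge1$. Then, uniformly in $n,s_\pm,\theta$ and $\alpha$,*

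$$\rho^*\asymp1\wedge\Big\{\Big(\frac{\sqrt u}{ns_*}\Big)^{2m/(4m+1)}+\Big(\frac u{ns_*}\Big)^{1/2}+n^{-m}\Big\}.$$

*Suppose instead that the locations are independent draws from a density bounded away from zero and infinity. Then, with probability tending to one, the same formula holds with $(n^{-1}\log n)^m$ in place of $n^{-m}$. In this case the constants also depend on the density bounds.*

For fixed $s_\pm$ and $\alpha$ this is $n^{-2m/(4m+1)}$, now for all real $m\ge r>1/2$. With many subjects, the uniform and quasi-uniform designs have different rates.

The next two corollaries treat Examples 1 and 2. In both, $\alpha$ is fixed and $n\to\infty$.

**Corollary 10 (Vanishing design density)** *Let $m>1/2$ and $a\ge0$. Suppose that one subject in each group is observed at the locations $(i/n)^{1/(1+a)}$, $1\le i\le n$. Put $a_*=\frac2p-\frac12+\frac1{2m}\big(\frac1p-\frac1q\big)$. Then*

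$$\rho^*\asymp\begin{cases}n^{-2m/(4m+1)},&a<a_*,\\[2pt] n^{-(m+1/p-1/q)/(2m+1+a-2/q)},&a>a_*.\end{cases}$$

The design density here is proportional to $x^a$. For $L^2$ separation, the classical rate survives for $a<1/2$ over Sobolev balls and for $a<1/2+1/(4m)$ over Hölder balls.

**Corollary 11 (Alternating blocks)** *Let $p=q=2$, $\theta=1$, and let $r$ be an integer. Take one observation at each $x_i=(i-\frac12)/n$, $1\le i\le n$. Cut $[0,1]$ into blocks of width $w$, where $1/w\ge2$ and $nw\ge r$ are integers, and assign the blocks to the two groups alternately. Then, uniformly in $w$,*

$$\rho^*\asymp n^{-2m/(4m+1)}+\big(w^{2r}n^{1-2r}\big)^{2m/(8mr+2r-1)}+w^m.$$

In the middle regime, only the observations near a change of group are useful. For example, let $m=2$ and $r=1$. The rate is $n^{-4/9}$ for $w\le n^{-4/9}$. It is $(w^2/n)^{4/17}$ for $n^{-4/9}\le w\le n^{-2/13}$, and $w^2$ for larger $w$. The pooled design is the same uniform grid in all three cases.

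## 6. Discussion

The overlaps (5) determine the difficulty of parallelism testing up to constants, so (7) can be used to compare designs before any data are collected. The bounds are uniform in $\alpha$. They therefore apply at the very small levels used when thousands of regions are screened.

We have not determined exact constants. We have also assumed independent Gaussian errors with known variances, and a known class $\mathcal F$. The optimal cost of adapting to $\mathcal F$ on a general design is left open. So are the ranges $p>2$ and $q<2$, in which sparse alternatives can change the rate even in white noise (Ingster, 1993; Lepski and Spokoiny, 1999).

## Appendix A. Proof of Main Results

### A.1. An Auxiliary Lemma

**Lemma 12** *Let $s\in\{r,m\}$ and let $Q$ range over finitely many disjoint dyadic cubes. Suppose that $\psi_Q\in W^s_q(Q)$ vanishes outside the concentric cube of side $h_Q/2$. Then $\psi=\sum_Q\psi_Q$ satisfies*

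$$\|\psi\|_{s,\Omega}\le K\big\|\big(h_Q^{d/q-s}\|\psi_Q\|_{s,Q}\big)_Q\big\|_{\ell^q}.$$

**Proof** The bound on $\sup|\psi|$ holds because $h_Q^{d/q-s}\ge1$. For integer $s$, $|\psi|_{s,\Omega}$ is the $\ell^q$ norm of the numbers $|\psi_Q|_{s,Q}$, which gives the claim.

Now let $s$ be non-integer and $q<\infty$. Pairs $(x,x')$ that lie in the same cube contribute $\sum_Q|\psi_Q|_{s,Q}^q$ to $|\psi|^q_{s,\Omega}$. For the other pairs, bound the difference by $|D^\nu\psi(x)|+|D^\nu\psi(x')|$. If $x$ is in the support of $\psi_Q$ and $x'\notin Q$, then $|x-x'|\ge h_Q/4$. These pairs therefore contribute at most

$$K\sum_Q\sum_{|\nu|=\lfloor s\rfloor}h_Q^{-(s-\lfloor s\rfloor)q}\int_Q|D^\nu\psi_Q|^q\le K\sum_Qh_Q^{d-sq}\|\psi_Q\|_{s,Q}^q,$$

by (F1) and scaling. For $q=\infty$, the same two cases bound the Hölder quotient directly. ∎

### A.2. Proofs for Section 2

#### A.2.1. Proof of Lemma 1

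We may assume that $N(I)>0$ for all $I\in\mathcal P$. Fix $Q\in\mathcal P'$. Since $p_4\le p_2$, it suffices to prove

$$v_Q\le2\|(v_I)_{I\in\mathcal P,\,I\subset Q}\|_{\ell^{p_2}}. \tag{10}$$

This is trivial if $Q\in\mathcal P$. Otherwise $h_I\le h_Q/2$ for every cell $I\subset Q$.

Let $\varphi$ attain $N(Q)$, and let $\mathcal S$ be the set of cells $I\subset Q$ on which $\varphi$ is admissible. Then $\sum_{I\in\mathcal S}N(I)\le N(Q)$.

The supremum constraint passes from $Q$ to each $I$, because $r\le m$. A cell $I\notin\mathcal S$ must therefore violate the seminorm constraint:

$$|\varphi|_{r,I}>2\theta h_I^{-m}|I|^{1/q}\ge2^m\cdot2\theta h_Q^{-m}|I|^{1/q}.$$

On the other hand, $|\varphi|_{r,Q}\le2\theta h_Q^{-m}|Q|^{1/q}$. If $q=\infty$, no such cell exists. If $q<\infty$, then by (3) such cells have total volume at most $2^{-mq}|Q|\le|Q|/2$, since $mq>d$.

Thus $\mathcal S$ covers at least half of $Q$. Hölder's inequality gives

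$$(|Q|/2)^{1/p}\le\big\|\big(v_IN(I)^{1/2}\big)_{I\in\mathcal S}\big\|_{\ell^p}\le\|v\|_{\ell^{p_2}(\mathcal S)}\,N(Q)^{1/2},$$

which proves (10). ∎

#### A.2.2. Proof of Lemma 2

In this proof the constants $K$ do not depend on $M$. Put $\vartheta=\theta h_J^{r-m}\ge1$ and $\varepsilon=M^{-\delta}$. We take $M$ large enough for the finitely many smallness conditions on $\varepsilon$ below.

Suppose that (6) fails. After multiplying $(g,\tau)$ by a constant, we have

$$\sup_J|\tau|=1,\qquad[\tau]_{m,J}\le\tfrac14,\qquad[g]_{r,J}\le\tfrac14\vartheta,\qquad\sum_{x_i\in J}\sigma_i^{-2}f_i^2\le\tfrac1{16}n_J.$$

By (F2), $\|\tau\|_{r,J}\le K$.

We first bound $g$. Taking $\varphi=0$ in (5) shows that $\sum_{x_i\in I}\sigma_i^{-2}\ge n_J$ for each of the $M^d$ subcubes $I$. Hence each subcube contains a design point with $|f_i|\le1/4$, and $|g|\le2$ at that point. By (4),

$$\sup_J|g|\le2+K\varepsilon\|g\|_{r,J}\le2+\tfrac12\max\{\sup\nolimits_J|g|,\vartheta\}.$$

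It follows that $\|g\|_{r,J}\le4\vartheta$.

Next choose a subcube $I$ with $\sup_I|\tau|=1$, and let $x_0\in I$ be the design point just found. By (4),

$$\|\tau-\tau(x_0)\|_{r,I}\le K\varepsilon,\qquad\|g-g(x_0)\|_{r,I}\le K\varepsilon\vartheta.$$

In particular, $|\tau|\ge1/2$ on $I$. Expand $1/\tau$ in a geometric series about $\tau(x_0)$. The product inequality in (F2) then gives $\|1/\tau-1/\tau(x_0)\|_{r,I}\le K\varepsilon$. By the same inequality, $\varphi=-g/\tau$ satisfies

$$\|\varphi-\varphi(x_0)\|_{r,I}\le K\varepsilon\vartheta\le\vartheta/2.$$

For $x_i\in I$ we have $z_i-\varphi(x_i)=f_i/\tau(x_i)$, so $|\varphi(x_0)|\le3/2$. Hence $\|\varphi\|_{r,I}\le2\vartheta\le2\theta h_I^{r-m}$, and $\varphi$ is admissible on $I$. But then

$$n_J\le N(I)\le4\sum_{x_i\in I}\sigma_i^{-2}f_i^2\le n_J/4,$$

which is a contradiction. ∎

### A.3. Proofs for Section 3

#### A.3.1. Proof of Lemma 3

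Fix a smooth $\chi\ne0$, supported in $[\frac14,\frac34]^d$, with $|\chi|\le1$ and $\int\chi=0$. Let $\chi_Q$ be its translate and dilate to $Q$, and let $\varphi_Q$ attain $N(Q)$. For signs $\epsilon_Q$ and $0<\eta\le1/2$, set

$$\tau_\epsilon=\eta\sum_Q\epsilon_Qc_Q|Q|^{-1/p}\chi_Q,\qquad g_\epsilon=-\eta\sum_Q\epsilon_Qc_Q|Q|^{-1/p}\chi_Q\varphi_Q.$$

We have $\|\chi_Q\|_{m,Q}\le K$ and, by (F2), $\|\chi_Q\varphi_Q\|_{r,Q}\le K\theta h_Q^{r-m}$. Lemma 12 gives

$$\|\tau_\epsilon\|_{m,\Omega}\le K\eta R\|c/b\|_{\ell^q},\qquad\|g_\epsilon\|_{r,\Omega}\le K\eta\theta R\|c/b\|_{\ell^q}.$$

So $(g_\epsilon,\tau_\epsilon)\in\mathcal F$ for a small $\eta=\eta(d,m,r,q)$. Also $\bar\tau_\epsilon=0$ and $\|\tau_\epsilon\|_{L^p}\ge\eta\|\chi\|_{L^1}\|c\|_{\ell^p}$.

On $Q$, the mean of $(Y_i/\sigma_i)$ is $\epsilon_Q$ times a fixed vector. Its squared length $\kappa_Q$ satisfies

$$\kappa_Q\le\eta^2c_Q^2|Q|^{-2/p}N(Q)=\eta^2(c_Q/v_Q)^2.$$

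Let $\Lambda$ be the likelihood ratio of the uniform mixture over signs against $g=\tau=0$. Since $\log\cosh x\le\min(x,x^2)$ for $x\ge0$,

$$\log\mathbb E_0\Lambda^2=\sum_Q\log\cosh\kappa_Q\le\eta^k\|c/v\|_{\ell^k}^k\le u/4.$$

By the Cauchy–Schwarz inequality, any level $\alpha$ test has average power at most

$$(\alpha\,\mathbb E_0\Lambda^2)^{1/2}\le\alpha^{3/8}<1/2\le1-\beta.$$

Therefore $\rho^*\ge\eta\|\chi\|_{L^1}\|c\|_{\ell^p}$. ∎

#### A.3.2. Proof of Lemma 4

Fix $k\in\{2,4\}$. We claim that every finite family of disjoint dyadic cubes satisfies

$$\sum_Q\min(\gamma_Q^b,\gamma_Q^v)<1. \tag{11}$$

If not, choose $0\le\gamma_Q\le\min(\gamma^b_Q,\gamma^v_Q)$ with $\sum_Q\gamma_Q=1$, and discard the cubes with $\gamma_Q=0$. On the remaining cubes,

$$b_Q\ge t\gamma_Q^{1/p-1/q},\qquad u^{1/k}v_Q\ge t\gamma_Q^{1/p-1/k}.$$

By our convention, these inequalities also hold when $p_q$ or $p_k$ is infinite. Thus $c_Q=t\gamma_Q^{1/p}$ satisfies the hypotheses of Lemma 3. This gives $t\le K_0\rho^*$, a contradiction, and proves (11).

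Since $b_\Omega=R\ge t$, we have $\gamma^b_\Omega=1$. Applying (11) to $\{\Omega\}$ shows that $\Omega$ is informative. Hence every cube of $\mathcal P_{t,k}$ is informative. For this family, (11) says that $\sum\gamma_Q^v<1$, and so

$$u^{1/k}\|v\|_{\ell^{p_k}(\mathcal P_{t,k})}<t.$$

Each $Q\in\mathcal P_{t,k}$ has a child $Q'$ that is not informative. For the family of these children, (11) says that $\sum\gamma^b_{Q'}<1$. As $b_Q\le2^{m+d}b_{Q'}$, we get

$$\|b\|_{\ell^{p_q}(\mathcal P_{t,k})}\le2^{m+d}t.$$

Finally, $\mathcal P_t\subset\mathcal P_{t,2}\cup\mathcal P_{t,4}$, so the first term of $\Psi(\mathcal P_t)$ is at most $2^{m+d+1}t$. Both $\mathcal P_{t,2}$ and $\mathcal P_{t,4}$ refine $\mathcal P_t$. By Lemma 1, each of the other two terms is at most $2t$. ∎

#### A.3.3. Proof of Theorem 5

If $K_0\rho^*\ge R$, the claim follows from $\Psi\le R$. Otherwise, let $t$ decrease to $K_0\rho^*$ in Lemma 4. ∎

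### A.4. Proofs for Section 4

#### A.4.1. Proof of Lemma 6

Let $P_1,\dots,P_D$ be a $\|\cdot\|_{(J)}$-orthonormal basis of the polynomials of degree less than $m$. On triples $(g,\tau,y)$, consider the seminorm

$$4h_J^{m-d/q}e_J+4n_J^{-1/2}\|y\|_{\ell^2}.$$

By Lemma 2, it dominates the functional $\langle\tau,P_j\rangle_{(J)}$ on the subspace where $y=\mu_J$. Extend this functional to all triples by the Hahn–Banach theorem. The extension is the sum of a functional of $(g,\tau)$ and a functional $a_j^\top y$. Hence

$$\|a_j\|_{\ell^2}\le4n_J^{-1/2},\qquad|\langle\tau,P_j\rangle_{(J)}-a_j^\top\mu_J|\le4h_J^{m-d/q}e_J.$$

Set $L_Jy=\sum_j(a_j^\top y)P_j$. By (F3), $\tau$ is within $Kh_J^{m-d/q}e_J$ of its projection on the span of the $P_j$. Both claims follow. ∎

#### A.4.2. Proof of Theorem 7

*Step 1: from $\mathcal P$ to $\mathcal J$.* Let $J\in\mathcal J$. By maximality, every $Q\in\mathcal P$ inside $J$ has $h_Q\le h_J/M$, with equality for at least one $Q$. For that cube, $b_J\le M^{m+d}b_Q$.

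It also follows that $\mathcal P$ refines the partition obtained by cutting each $J$ into $M^d$ equal subcubes $I$. Moreover, $\tilde v_J\le M^d\max_{I\subset J}v_I$. With Lemma 1, we obtain

$$\|b\|_{\ell^{p_q}(\mathcal J)}\le K\|b\|_{\ell^{p_q}(\mathcal P)},\qquad\|\tilde v\|_{\ell^{p_k}(\mathcal J)}\le K\|v\|_{\ell^{p_k}(\mathcal P)}\quad(k=2,4). \tag{12}$$

*Step 2: the weights.* Let $(c,k)$ be any of $(b,q)$, $(\tilde v,4)$ and $(\tilde v,2)$, and put $1/k'=1/2-1/k$. We claim that

$$\|\psi\|_{L^p}\le\|\psi\|_*,\qquad\|Wc\|_{\ell^{k'}(\mathcal J)}\le\sqrt3\,\|c\|_{\ell^{p_k}(\mathcal J)}. \tag{13}$$

Both inequalities are trivial when $p=2$. For $p<2$, two applications of Jensen's inequality give

$$\|\psi\|_{L^p}^p\le\sum_J|J|\,\|\psi\|_{(J)}^p=\sum_J\pi_J\big\{(|J|/\pi_J)^{2/p}\|\psi\|_{(J)}^2\big\}^{p/2}\le\|\psi\|_*^p.$$

For the second inequality, let $\pi_J'=(c_J/\|c\|_{\ell^{p_k}})^{p_k}$. Since $\pi_J\ge\pi'_J/3$, we have $W_Jc_J\le\sqrt3\,\|c\|_{\ell^{p_k}}(\pi'_J)^{1/k'}$. Taking the $\ell^{k'}$ norm proves (13).

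*Step 3: bias and noise.* Let $\Pi$ be the $\|\cdot\|_*$-orthogonal projection onto the complement of the constants. Write $y=(Y_i/\sigma_i)=\mu+\xi$ and $Ly=\Pi\hat\tau$. Then $T=\|Ly\|_*^2$ and $T_0=\sum_j\lambda_j$, where the $\lambda_j$ are the eigenvalues of $L^*L$.

Before $\Pi$ is applied, the map is block diagonal. Its $J$th block has rank at most $D$ and norm at most $KW_J\tilde v_J$. A projection does not increase singular values, so

$$\|\lambda\|_{\ell^2}^{1/2}\le K\|W\tilde v\|_{\ell^4},\qquad\|\lambda\|_{\ell^\infty}^{1/2}\le K\|W\tilde v\|_{\ell^\infty}.$$

On $\mathcal F$, (3) gives $\|e\|_{\ell^q(\mathcal J)}\le2R$. By Lemma 6 and Hölder's inequality, with $1/q'=1/2-1/q$,

$$\|\Pi\tau-L\mu\|_*\le KR^{-1}\|Wbe\|_{\ell^2}\le K\|Wb\|_{\ell^{q'}}.$$

Put $x=\log(2/\alpha)\le2u$. By (12) and (13), we can choose $K_1$ so that $B=K_1\Psi(\mathcal P)$ satisfies

$$\|\Pi\tau-L\mu\|_*\le B,\qquad\sqrt x\,\|\lambda\|_{\ell^2}\le B^2,\qquad x\|\lambda\|_{\ell^\infty}\le B^2.$$

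*Step 4: the error probabilities.* Let $A=\|L\mu\|_*$. Then

$$T-T_0=A^2+2\langle L\mu,L\xi\rangle_*+Z,$$

where $Z$ is distributed as $\sum_j\lambda_j(\xi_j^2-1)$. Lemma 1 of Laurent and Massart (2000) states that each of the events

$$Z>2\sqrt x\|\lambda\|_{\ell^2}+2x\|\lambda\|_{\ell^\infty}\qquad\text{and}\qquad Z<-2\sqrt x\|\lambda\|_{\ell^2}$$

has probability at most $e^{-x}=\alpha/2$. The middle term is centered normal with variance at most $4A^2\|\lambda\|_{\ell^\infty}$. Each of its two tails beyond $2\sqrt2AB$ therefore has probability at most $\alpha/2$.

Under $H_0$ we have $\Pi\tau=0$, so $A\le B$. With probability at least $1-\alpha$,

$$T-T_0\le(5+2\sqrt2)B^2<8B^2.$$

Under $H_1(12B)$, (13) gives

$$\|\Pi\tau\|_*\ge\min_c\|\tau-c\|_{L^p}\ge\tfrac12\|\tau-\bar\tau\|_{L^p}\ge6B.$$

Hence $A\ge5B$. With probability at least $1-\alpha$,

$$T-T_0\ge A^2-2\sqrt2AB-2B^2\ge(23-10\sqrt2)B^2>8B^2.$$

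*Step 5: conclusion.* We have shown that $\rho^*\le12K_1\Psi(\mathcal P)$ whenever $\Psi(\mathcal P)<RM^{-m-d}$. If no partition satisfies this condition, then $\rho^*\le R\le M^{m+d}\Psi$. In both cases $\rho^*\le K\Psi$. The reverse inequality is Theorem 5. ∎

#### A.4.3. Proof of Corollary 8

Here $p_q=p_2=\infty$, $p_4=4$ and $v_Q^2=|Q|/N(Q)$. If the largest cube of $\mathcal P$ has side $h$, then $\mathcal P$ refines the uniform partition of side $h$. Passing to that partition keeps the bias term equal to $Rh^m$. By Lemma 1, it at most doubles the noise terms. ∎

### A.5. Proofs for Section 5

In these proofs, constants may also depend on the quantities held fixed in each corollary.

#### A.5.1. Proof of Corollary 9

At each location, $s_+(1-\varphi)^2+s_-(1+\varphi)^2$ is minimized by the same value $\varphi=(s_+-s_-)/(s_++s_-)$. This constant is admissible. If $Q$ contains $\nu(Q)$ locations, then

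$$N(Q)=\frac{4s_+s_-}{s_++s_-}\,\nu(Q)\asymp s_*\nu(Q). \tag{14}$$

Let $h_0=1/n$ for the uniform design and $h_0=n^{-1}\log n$ for the random design. For $h\ge Kh_0$, all dyadic intervals of length $h$ have $\nu(Q)\asymp nh$. For $h\le h_0/K$, one of them is empty. In the random case, these statements hold with probability tending to one. The first follows from Chernoff's bound and a union bound. The second holds because the largest spacing has order $n^{-1}\log n$.

For every $h$, convexity gives $\sum_Q\nu(Q)^{-2}\ge n^{-2}h^{-3}$, and clearly $\max_Q\nu(Q)^{-1}\ge(nh)^{-1}$. So the infimum in (9) amounts to minimizing

$$h^{2m}+\frac{\sqrt{u/h}}{ns_*}+\frac u{ns_*}\qquad\text{over }h_0\lesssim h\le1.$$

The optimal order is $h\asymp\max\{h_0,(\sqrt u/(ns_*))^{2/(4m+1)}\}$. If this is of order one or larger, both sides of the claim have order one. ∎

#### A.5.2. Proof of Corollary 10

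Choose a dyadic number $\omega_0\asymp n^{-1/(2m+1+a-2/q)}$. For each dyadic $\omega\in[\omega_0,1/2]$, cut the shell $[\omega,2\omega)$ into dyadic intervals of a common length $h\le\omega$ with

$$h^{m+1/4}\asymp\omega^{1/q-1/4-a/2}n^{-1/2}.$$

This is possible because $\omega\ge\omega_0$. We have $h\asymp\omega_0$ on the innermost shell and $h\asymp n^{-2/(4m+1)}$ on the outermost. As $h$ is comparable to a power of $\omega$ times a factor free of $\omega$, it follows that $h\to0$ uniformly in $\omega$. Moreover,

$$n\omega^ah\asymp h^{1/2-2m}\omega^{2/q-1/2}\ge h^{1-2m}\to\infty.$$

By (14), each interval in the shell therefore has $N(Q)\asymp n\omega^ah$. Over the shell,

$$\|b\|_{\ell^{p_q}}=\omega^{1/p-1/q}h^m,\qquad\|v\|_{\ell^{p_4}}\asymp\omega^{1/p-1/4-a/2}h^{-1/4}n^{-1/2}.$$

Both quantities have the order of

$$\rho_\omega=n^{-2m/(4m+1)}\,\omega^{2m(a_*-a)/(4m+1)}.$$

The remaining cell $[0,\omega_0)$ has $N\asymp n\omega_0^{1+a}$ and contributes $O(\rho_{\omega_0})$.

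Since $\|v\|_{\ell^{p_2}}\le\|v\|_{\ell^{p_4}}$, Theorem 7 gives $\rho^*\lesssim\sum_\omega\rho_\omega$. Lemma 3, with $k=4$ and $c_Q$ constant on one shell, gives $\rho^*\gtrsim\max_\omega\rho_\omega$. The sum is geometric. It has the order of $\rho_{1/2}$ when $a<a_*$, and of $\rho_{\omega_0}\asymp\omega_0^{m+1/p-1/q}$ when $a>a_*$. ∎

#### A.5.3. Proof of Corollary 11

On an interval $Q$ of length $h$, admissibility means that $\sup_Q|\varphi|\le2h^{r-m}$ and $\int_Q(\varphi^{(r)})^2\le4h^{1-2m}$. If $h\le w$, the first interval contains at most one group and has zero overlap. So let $h>w$, and put $\zeta=(h^{2m}/w)^{1/(2r-1)}$.

*Upper bound on the overlap.* We show that

$$N(Q)\le Knh\min(1,\zeta/w). \tag{15}$$

The choice $\varphi=0$ gives $N(Q)\le2nh$. Let $K'$ be a large constant. It remains to treat the case $K'\zeta\le w/2$.

Let $\varphi$ equal the step function of the labels, except for a smooth monotone transition within distance $K'\zeta$ of each jump. At most $Kh/w$ transitions meet $Q$, so

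$$\int_Q(\varphi^{(r)})^2\le K(h/w)(K'\zeta)^{1-2r}\le4h^{1-2m}.$$

Thus $\varphi$ is admissible. Design points are at distance at least $1/(2n)$ from the jumps, so each transition contains at most $4K'n\zeta$ of them. Each such point contributes at most $4$ to (5). This proves (15).

*Lower bound on the overlap.* Let $h\ge4w$ and $j=\lfloor n\min(\eta\zeta,w/r)\rfloor$, where $\eta$ is a small constant. Suppose that $j\ge1$.

The interval $Q$ contains at least $h/(Kw)$ disjoint pairs of adjacent blocks. In each pair, start at each of the last $j$ points of the first block and take $r$ steps of length $j/n$. This gives $j$ disjoint progressions of design points. Along each one, the $r$th difference of the labels is $\pm2$. The squared $r$th difference of $\varphi$ is at most $K(j/n)^{2r-1}\int(\varphi^{(r)})^2$, with the integral taken over the pair of blocks.

Take $\varphi$ to be the minimizer in (5), and sum over all progressions. We get

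$$\frac{jh}w\le KN(Q)+Kj(\eta\zeta)^{2r-1}h^{1-2m}=KN(Q)+K\eta^{2r-1}\frac{jh}w.$$

For small $\eta$ this gives $N(Q)\gtrsim jh/w$, which is the reverse of (15).

*Optimization.* Since $\alpha$ is fixed, the last term in (9) is at most a constant times the second. By (15), the expression in braces in (9) is at least a constant times

$$h^{2m}+n^{-1}h^{-1/2}\max\big\{1,(w^{2r}h^{-2m})^{1/(2r-1)}\big\}. \tag{16}$$

The first term of (16) increases in $h$ and the second decreases. The infimum over $h>w$ is therefore at least $h_*^{2m}$, where

$$h_*=\max\big\{n^{-2/(4m+1)},\ (w^{2r}n^{1-2r})^{2/(8mr+2r-1)},\ w\big\}\le1.$$

Hence $\rho^*\gtrsim h_*^m$.

Conversely, if $8h_*>1$, then $\rho^*\le1\lesssim h_*^m$. Otherwise take a dyadic $h\in[4h_*,8h_*)$. Then $h\ge4w$ and $\zeta\ge h^{2m}\ge n^{-4m/(4m+1)}$, so $j\ge1$ for large $n$. By the lower bound on the overlap, the expression in (9) has the order of (16), which is $h_*^{2m}$. ∎
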